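\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\veck}{\mathbf{k}}
\newcommand{\vecm}{\mathbf{m}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecx}{\mathbf{x}}
\newcommand{\vecE}{\mathbf{E}}
\newcommand{\magB}{\mathbf{B}}

\title{Electric Energy of a Controlled, Uniformly Magnetized Plasma:\\
A Short Proof for the Linearized System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An external electric field can be prepared so as to cancel the field that a
plasma generates. Chen, Jorge, Li and Yue analyzed such a control for the
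Vlasov--Poisson system on the torus with a uniform magnetic field, linearized
about a Gaussian and started from a spatial modulation of that Gaussian. Their
theorem says that the electric energy of a Fourier mode is periodic in time if
the wave vector is perpendicular to the magnetic field, and decays exponentially
otherwise. We give a simpler proof. We multiply the equation by one plane wave
and integrate in velocity. The resulting identity gives the cancellation, through
a scalar Gr\"onwall inequality, and it also gives the exact energy of every mode.
The proof does not solve for the distribution function and needs no uniqueness
theorem for the kinetic equation.
\end{abstract}

\section{Introduction}\label{sec:intro}

A magnetic field confines a plasma by bending the paths of its particles. It does
not by itself make the plasma stable: near some equilibria a small disturbance
still feeds a growing electric field. One remedy is to apply a second electric
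field from outside, chosen to oppose the first.

For a uniform magnetic field $\magB=(0,0,B_0)^\top$ with $B_0>0$, and an applied
potential $\Phi(t,\vecx)$, the model is the Vlasov--Poisson (VP) system
\begin{equation}\label{eq:VP}
\begin{gathered}
\partial_tF+\vecv\cdot\nabla_\vecx F
+(\vecE-\nabla_\vecx\Phi+\vecv\times\magB)\cdot\nabla_\vecv F=0,\\
\vecE=-\nabla_\vecx V,\qquad -\Delta_\vecx V=\int_{\R^3}F\,d\vecv-1,
\end{gathered}
\end{equation}
where $\vecx\in\T^3=(\R/2\pi\Z)^3$ and $\vecv\in\R^3$. We write
$\vecv_\perp=(v_1,v_2)^\top$, and likewise for a wave vector $\veck\in\Z^3$.
Modes with $k_3=0$ are called Bernstein modes.

The linear theory without control is classical. Bernstein~\cite{Bernstein} found
undamped waves travelling across the magnetic field, and Dory, Guest and
Harris~\cite{DGH} showed that ring-shaped equilibria can make such waves grow.
For Gaussian backgrounds, Podesta~\cite{Podesta} and Bedrossian and
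Wang~\cite{BW} reduced the dynamics to a Volterra equation. The latter also
computed the free-streaming density along particle trajectories, and showed that
it is damped for $k_3\ne0$ and periodic for $k_3=0$ \cite[Section~2.1]{BW}. A
recent time-domain treatment, based on trajectories and Bessel expansions, is
given in~\cite{PH}.

Electric controls have been designed by constrained
optimization~\cite{ELWY,YH}, by feedback that cancels the self-generated
field~\cite{LWC}, and by the pole elimination of Einkemmer, Li, Mouhot and
Yue~\cite{ELMY}. Chen, Jorge, Li and Yue~\cite{CJLY} carried pole elimination
over to~\eqref{eq:VP}. Their theorem \cite[Theorem~3.1]{CJLY} concerns the
linearization about a Gaussian $\mu$, with initial perturbation
$\chi(\vecx)\mu(\vecv)$, and with $\Phi$ opposite to the potential of the
free-streaming density. It asserts that the energy of each Bernstein mode has
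period $2\pi/B_0$ and that the energy of every other mode decays exponentially.
Their proof solves the particle flow in phase space, and inverts it to write
down the free-streaming solution. A lemma then identifies the controlled solution
with the free one, by appeal to uniqueness for the nonlocal kinetic equation.
Finally, a change of variables in phase space yields the density.

We replace these four steps with one integrating factor. It is a plane wave in
$\vecv$ that absorbs the streaming term and \emph{equals $1$ at the time of
observation}. Integration in $\vecv$ then removes the magnetic term and leaves
exactly the density. The only other tools are Gr\"onwall's inequality and the
Fourier transform of a Gaussian.

The control and the theorem are due to~\cite{CJLY}. The identity we obtain is a
Duhamel formula, derived by characteristics in \cite{BW,CJLY}; see~\cite{MV} for
the case $\magB=0$. Plane waves with a moving frequency go back to
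Kelvin~\cite{Kelvin}. Podesta \cite[Sections~IV--V]{Podesta} also removes the
streaming term by an exponential factor. His factor is not normalized at the time
of observation, and he goes on to solve for the distribution and to integrate it
with Bessel series. Our contribution is the direct derivation of the identity,
and its use for both the cancellation and the energy.

Section~\ref{sec:linear} sets up the linearized system and proves the identity.
Section~\ref{sec:control} proves the theorem, and then reads off the dispersion
relation of~\cite{CJLY} as a by-product.

\section{Linear analysis}\label{sec:linear}

Let $\mu=\mu(|\vecv_\perp|,v_3)$ be an equilibrium of unit mass with
$\mu,\nabla\mu\in L^1(\R^3)$. Linearizing~\eqref{eq:VP} with $F=\mu+f$ gives
\begin{equation}\label{eq:lin}
\begin{gathered}
\partial_tf+\vecv\cdot\nabla_\vecx f+(\vecv\times\magB)\cdot\nabla_\vecv f
+(\vecE-\nabla_\vecx\Phi)\cdot\nabla\mu=0,\qquad f|_{t=0}=f_0,\\
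\vecE=-\nabla_\vecx U,\qquad -\Delta_\vecx U=\rho:=\int_{\R^3}f\,d\vecv .
\end{gathered}
\end{equation}
As usual on the torus, the Poisson equation is imposed on the nonzero modes. A
hat denotes the Fourier transform in whichever of $\vecx,\vecv$ a function
depends on, with kernels $e^{-i\veck\cdot\vecx}$ and $e^{-i\vecm\cdot\vecv}$. Put
\[
D:=\partial_t+(\vecv\times\magB)\cdot\nabla_\vecv ,\qquad
f_\veck(t,\vecv):=\int_{\T^3}e^{-i\veck\cdot\vecx}f\,d\vecx,\qquad
W(t):=\hat U(t,\veck)+\hat\Phi(t,\veck).
\]
Mode by mode, \eqref{eq:lin} reads
\begin{equation}\label{eq:mode}
(D+i\veck\cdot\vecv)f_\veck=iW\,\veck\cdot\nabla\mu .
\end{equation}
By a \emph{solution} we mean that each $f_\veck$ belongs to
$C([0,\infty);L^1(\R^3))$ and satisfies its equation in the sense of
distributions. This covers every weak solution in
$C([0,\infty);L^1(\T^3\times\R^3))$, and it also allows data that are only
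distributions in $\vecx$. The electric energy of a mode is
\begin{equation}\label{eq:energy}
\mathcal E_\veck(t):=\frac12|\hat\vecE(t,\veck)|^2
=\frac{|\hat\rho(t,\veck)|^2}{2|\veck|^2}\qquad(\veck\ne0).
\end{equation}
The mode $\veck=0$ carries no energy, because $\vecE$ is a gradient.

Fix $\veck$, and for $t\in\R$ define $\vecm(t)\in\R^3$ by
\begin{equation}\label{eq:m}
m_1+im_2=(k_1+ik_2)\,\frac{e^{iB_0t}-1}{iB_0},\qquad m_3=k_3t .
\end{equation}
The map $\vecm\mapsto\magB\times\vecm$ multiplies $m_1+im_2$ by $iB_0$ and sends
$m_3$ to zero. So~\eqref{eq:m} gives
\begin{equation}\label{eq:mprop}
\vecm'=\veck+\magB\times\vecm,\qquad \vecm(0)=0,\qquad
|\vecm(t)|^2=\frac{2|\veck_\perp|^2}{B_0^2}(1-\cos B_0t)+k_3^2t^2 .
\end{equation}

\begin{proposition}[Density identity]\label{prop:density}
Let $g,r\in C([0,\infty);L^1(\R^3))$ satisfy $(D+i\veck\cdot\vecv)g=r$ in the
sense of distributions. Then for every $t\ge0$,
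\begin{equation}\label{eq:density}
\int_{\R^3}g(t,\vecv)\,d\vecv
=\hat g\bigl(0,\vecm(t)\bigr)+\int_0^t\hat r\bigl(s,\vecm(t-s)\bigr)\,ds .
\end{equation}
\end{proposition}

\begin{proof}
Fix $t$, let $s$ be the running time, and put
$\psi(s,\vecv)=e^{-i\vecm(t-s)\cdot\vecv}$. Since
$(\vecv\times\magB)\cdot\vecm=(\magB\times\vecm)\cdot\vecv$, we have
by~\eqref{eq:mprop}
\begin{equation}\label{eq:factor}
D\psi=i(\vecm'-\magB\times\vecm)\cdot\vecv\,\psi=i\veck\cdot\vecv\,\psi,
\qquad\text{hence}\qquad D(\psi g)=\psi r .
\end{equation}
Test the last equation against $\zeta(\vecv/R)$, where $\zeta\in C_c^\infty(\R^3)$
is radial and $\zeta(0)=1$. The magnetic term contributes nothing, because
$\vecv\times\magB$ is divergence free and tangent to the spheres
$|\vecv|=\mathrm{const}$. Integrating over $0\le s\le t$ and letting $R\to\infty$
by dominated convergence, we get
\[
\Bigl[\int\psi g\,d\vecv\Bigr]_{s=0}^{s=t}=\int_0^t\!\!\int\psi r\,d\vecv\,ds .
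\]
As $\psi(t,\cdot)=1$, this is~\eqref{eq:density}.
\end{proof}

\section{Control by an external electric field}\label{sec:control}

Let $f_{\mathrm f}$ be the free-streaming solution, that is, the solution
of~\eqref{eq:mode} with right-hand side zero and initial datum $f_0$. Let
$S=\int f_{\mathrm f}\,d\vecv$ be its density. The control of
\cite[Section~3.1]{CJLY} is
\begin{equation}\label{eq:control}
|\veck|^2\,\hat\Phi(t,\veck)=-\hat S(t,\veck),\qquad \veck\ne0,\quad t\ge0,
\end{equation}
written there after a Laplace transform in time. This potential is fixed in
advance by $f_0$. That it cancels the self-generated field is therefore part of
what must be proved.

\subsection{Electric energy of the controlled system}

\begin{theorem}[{\cite[Theorem~3.1]{CJLY}}]\label{thm:main}
Let $\mu(\vecv)=(2\pi\theta)^{-3/2}e^{-|\vecv|^2/(2\theta)}$ with $\theta>0$, and
let $f_0=\chi(\vecx)\mu(\vecv)$, where $\chi$ is periodic and $\hat\chi$ is
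bounded. Let $f$ be a solution of~\eqref{eq:lin} with the
control~\eqref{eq:control}. Then for all $\veck\ne0$ and $t\ge0$,
\begin{equation}\label{eq:exact}
\mathcal E_\veck(t)=\frac{|\hat\chi(\veck)|^2}{2|\veck|^2}
\exp\Bigl(-\frac{2\theta|\veck_\perp|^2}{B_0^2}(1-\cos B_0t)
-\theta k_3^2t^2\Bigr).
\end{equation}
In particular:
\begin{itemize}
\item If $k_3\neq0$, then
$\mathcal E_\veck(t)\le\frac12\|\hat\chi\|_\infty^2\,e^{-\theta t^2}$, so the
energy decays faster than any exponential.
\item If $k_3=0$, then $\mathcal E_\veck$ has period $2\pi/B_0$ and is bounded by
$\frac12|\hat\chi(\veck)|^2$.
\end{itemize}
\end{theorem}

Thus only the modes perpendicular to $\magB$ keep electric energy at large times.

\begin{proof}
Fix $\veck\ne0$. Proposition~\ref{prop:density} with $r=0$ gives
\begin{equation}\label{eq:S}
\hat S(t,\veck)=\hat f_0\bigl(\veck,\vecm(t)\bigr).
\end{equation}
By~\eqref{eq:control} we have $|\veck|^2W=\hat\rho-\hat S$, so $W$ is continuous.
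Now apply the proposition to~\eqref{eq:mode}, with $r=iW\,\veck\cdot\nabla\mu$.
The first term on the right of~\eqref{eq:density} is again~\eqref{eq:S}, and
$|\hat r(s,\cdot)|\le\|r(s)\|_{L^1}$. Therefore
\[
|\veck|^2\,|W(t)|=|\hat\rho(t,\veck)-\hat S(t,\veck)|
\le\|\veck\cdot\nabla\mu\|_{L^1}\int_0^t|W(s)|\,ds .
\]
Gr\"onwall's inequality gives $W\equiv0$, and so
\[
\hat\rho(t,\veck)=\hat S(t,\veck)=\hat\chi(\veck)\,\hat\mu\bigl(\vecm(t)\bigr)
=\hat\chi(\veck)\,e^{-\theta|\vecm(t)|^2/2}.
\]
With~\eqref{eq:energy} and~\eqref{eq:mprop}, this is~\eqref{eq:exact}. Both
conclusions follow, since $1-\cos B_0t\ge0$, $|\veck|\ge1$, and $k_3^2\ge1$
whenever $k_3\ne0$.
\end{proof}

The proof of the theorem is now complete, and nothing below is needed for it.

\begin{remark}
For a Bernstein mode $\veck\ne0$ with $\hat\chi(\veck)\ne0$,
formula~\eqref{eq:exact} shows that $2\pi/B_0$ is the least period. The factor
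$B_0^{-2}$ in the exponent is missing from the corresponding formula in the proof
in~\cite{CJLY}. This does not affect the statement of their theorem.
\end{remark}

\begin{remark}
The solution in Theorem~\ref{thm:main} exists and is unique. Since $D\mu=0$, the
first identity in~\eqref{eq:factor} shows that
$\hat\chi(\veck)\mu(\vecv)e^{i\vecm(-t)\cdot\vecv}$ solves the free equation. It
has $W=0$, so it solves the controlled equation too. Conversely, we showed that
every controlled solution has $W=0$. The proof of
Proposition~\ref{prop:density} works for any solution $\tilde\vecm$ of
$\tilde\vecm'=\veck+\magB\times\tilde\vecm$, and then gives
$\hat f(t,\veck,\tilde\vecm(0))=\hat f_0(\veck,\tilde\vecm(t))$. As
$\tilde\vecm(0)$ is arbitrary, this determines $f$. So the equality
$f=f_{\mathrm f}$ of \cite[Lemma~3.1]{CJLY} is here a consequence of the proof.
\end{remark}

\begin{remark}
The Gaussian form was used only to evaluate $\hat\mu$. For any $\mu$ as in
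Section~\ref{sec:linear}, including the unstable ring-shaped equilibria, and for
$f_0=\chi\mu$, the same proof gives
$\mathcal E_\veck(t)=|\hat\chi(\veck)\hat\mu(\vecm(t))|^2/(2|\veck|^2)$. When
$k_3=0$ this has period $2\pi/B_0$, because $\vecm$ does.
\end{remark}

\subsection{Relation to pole elimination}

Let $\mu$ be as in Section~\ref{sec:linear}, fix $\veck\ne0$, and let $f$ be any
solution of~\eqref{eq:lin} with $\hat\Phi(\cdot,\veck)$ bounded and continuous.
The Fourier transform of $i\veck\cdot\nabla\mu$ is
$-(\veck\cdot\vecm)\hat\mu(\vecm)$. Hence \eqref{eq:density} and~\eqref{eq:S} give
\[
|\veck|^2W(t)+\int_0^tK(t-s)W(s)\,ds=\hat S(t,\veck)+|\veck|^2\hat\Phi(t,\veck),
\qquad K(t):=\bigl(\veck\cdot\vecm(t)\bigr)\,\hat\mu\bigl(\vecm(t)\bigr).
\]
The right-hand side is bounded and $|K|\le\|\veck\cdot\nabla\mu\|_{L^1}$. By
Gr\"onwall's inequality, $W=O(e^{at})$ with
$a=\|\veck\cdot\nabla\mu\|_{L^1}/|\veck|^2$. For $\operatorname{Re}\lambda>a$ we
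may thus apply the Laplace transform
$L[h](\lambda)=\int_0^\infty e^{-\lambda t}h(t)\,dt$, and we obtain
\begin{equation}\label{eq:dispersion}
P(\veck,\lambda)\,L[W]=L[\hat S]+|\veck|^2L[\hat\Phi],\qquad
P(\veck,\lambda):=|\veck|^2+L[K](\lambda).
\end{equation}
Our $\vecm(t)$ is the vector $\tilde{\mathbf R}(t)\veck$ of~\cite{CJLY}, so for
$\Phi=0$ this is the dispersion relation in \cite[Proposition~2.2]{CJLY}. The
control~\eqref{eq:control} makes the right-hand side of~\eqref{eq:dispersion}
vanish. This explains why Theorem~\ref{thm:main} needs no information on the
roots of $P$. In particular it does not need the Penrose stability criterion in
that proposition, which we do not treat.

\section{Conclusion}

We have reproved the energy theorem of~\cite{CJLY} for the linearized VP system
with a Gaussian equilibrium and separable initial data. One integrating factor
expresses the density as its free-streaming value plus a time integral that is
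linear in the total potential. Under the control~\eqref{eq:control} this forces
the total potential to vanish, and the energy is read off from the curve
$\vecm(t)$. For Bernstein modes the curve is a circle, and the energy is
periodic. For all other modes it escapes to infinity along the magnetic field,
and the energy decays.

\end{document}
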